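\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz-cd}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\KR}{\mathrm{KR}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dkl}{\mathcal{D}_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\err}{err}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{It\^o maps via weighted optimal transport}
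\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Knothe-Rosenblatt (KR) map between two densities on $\R^N$ is the limit of optimal transport maps for quadratic costs whose weights decay ever faster along the coordinates. We prove the corresponding theorem when the coordinates are indexed by continuous time. Take any two continuous semimartingales with nondegenerate diffusion matrices, with no regularity of the coefficients and no moment conditions. As $\eps\to0$, every limit of optimal plans for the cost $\int_0^1\eps^t|x_t-y_t|^2dt$ is bicausal, and couples the two noises at each instant by the optimal map between Gaussians. In particular, the Brenier maps from Wiener measure to the law of a stochastic differential equation with symmetric positive definite diffusion coefficient converge to the It\^o solution map when a strong solution exists, and have no convergent subsequence otherwise. We characterize the weights for which this holds, allow a soft constraint on the target, and give upper and lower error bounds. For a process sampled at $N$ times and weights $\eps^{i-1}$, it follows that convergence to the KR map is uniform in $N$ and is governed by $\eps^N$, so that $\eps$ itself need not be small.
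\end{abstract}
\maketitle

\section{Introduction}

A transport map turns samples of one probability measure into samples of another. When the coordinates have a meaningful order, it is useful for the first $i$ outputs of the map to depend only on its first $i$ inputs. The standard triangular map on $\R^N$ is the Knothe-Rosenblatt (KR) map $T_{N,\KR}$ \cite{Kn,Ro}, which matches conditional quantiles one coordinate at a time. Optimal transport imposes no such structure. Nevertheless, Carlier, Galichon and Santambrogio \cite{CGS} proved that the optimal (Brenier) maps $T_{N,\eps}$ for the cost
\begin{equation}\label{eq:disc}
\sum_{i=1}^N\eps^{i-1}(x_i-y_i)^2
\end{equation}
converge to $T_{N,\KR}$ as $\eps\to0$. Baptista, Hoffmann, Nguyen and Zhang \cite{BHNZ} extended this to the problem in which the target constraint is replaced by a Kullback-Leibler penalty of strength $\lambda$, and asked how the parameters should be chosen. Both results are for a fixed dimension $N$.

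The most common source of an order is time, and then $N$ is large or infinite. In continuous time there is a classical triangular map: the It\^o map, which sends a Brownian path $X$ to the solution $Y$ of
\begin{equation}\label{eq:sde}
dY_t=b_t(Y)\,dt+\sigma_t(Y)\,dX_t,\qquad Y_0=0 .
\end{equation}
Backhoff-Veraguas, K\"allblad and Robinson \cite{BKR} showed, through time discretization, that driving two scalar equations by the same noise is the natural counterpart of the KR coupling. We therefore write $T_{\KR}$ for the It\^o map when $\sigma$ is symmetric positive definite. There is also a Brenier map $T_\eps$ from Wiener measure to the law of $Y$ for the cost
\begin{equation}\label{eq:cont}
\int_0^1\eps^t\,|x_t-y_t|^2\,dt .
\end{equation}
Its definition involves neither filtrations nor stochastic integrals, and $T_\eps(x)_t$ may depend on the whole future of $x$. Does $T_\eps$ converge to the It\^o map?

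We answer this question completely for nondegenerate continuous semimartingales. In Theorem~\ref{thm:main} we prove that, for any two such laws, every limit of the optimal plans is a continuous-time KR coupling. The coefficients may be merely measurable and path-dependent, and the two laws may be mutually singular. For a Wiener source, Theorem~\ref{thm:ito} shows that the \emph{plans} always converge to the weak solution of \eqref{eq:sde}, while the \emph{maps} converge if and only if the solution is strong. Corollary~\ref{cor:soft} treats the soft constraint, with $\eps$ and $\lambda$ varying together. Corollary~\ref{cor:dim} returns to the cost \eqref{eq:disc}: for a process sampled at $N$ times, the convergence in \cite{CGS} is uniform in $N$ and requires only $\eps^N\to0$. For large $N$ one may take $\eps=1/2$, or even $\eps=1-N^{-1/2}$. Figure~\ref{fig} collects these limits.

\begin{figure}[ht]
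\begin{tikzcd}[column sep=9em,row sep=4.5em]
T_{N,\eps}\arrow[d,"\eps\to0"']\arrow[dr,"{N\to\infty,\ \eps^N\to0}" description] & T_\eps\arrow[d,"\eps\to0"]\\
T_{N,\KR}\arrow[r,"N\to\infty"'] & T_{\KR}
\end{tikzcd}
\caption{Limits of transport maps from Wiener measure when a strong solution exists. The left arrow is \cite{CGS}; the other three follow from Theorem~\ref{thm:ito}.}\label{fig}
\end{figure}

For Lipschitz coefficients, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the worst-case error for \eqref{eq:cont} between two powers of $1/\log(1/\eps)$. The two exponents do not match. Theorem~\ref{thm:lower} also shows that our condition on the weights is necessary, and Proposition~\ref{prop:deg} shows that nondegeneracy cannot be dropped.

The proofs in \cite{CGS,BHNZ} proceed by induction on the coordinate. The first coordinate dominates the cost, so it is coupled bijectively in the limit, and one can condition on it. In continuous time there is no first coordinate, and neighbouring times have comparable weights however small $\eps$ is. We replace the induction by two arguments. The first obtains causality from the fact that a monotone set is almost everywhere a graph. The second identifies the limit by a maximum principle in the time variable. The competitor used in the second argument, which keeps the plan up to some time and recouples the conditional laws afterwards, is modelled on \cite{CGS}.

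Earlier work on the limit $\eps\to0$ concerns finitely many coordinates or blocks. Bonnotte \cite{Bo} proved smooth dependence on $\eps$ on the torus, Gaussian rates appear in \cite{BPBMN}, and a version with two blocks on function spaces appears in \cite{HHT}. On Wiener space, optimal maps for the Cameron-Martin cost were constructed by Feyel and \"Ust\"unel \cite{FU}. Our questions are also related to causal optimal transport, where adaptedness is imposed as a constraint. Lassalle \cite{La} interpreted weak and strong solutions as causal plans and causal maps. Cont and Lim \cite{CL} described the bicausal couplings of diffusions, and \cite{BT,BKR,HR} proved that the synchronous coupling is optimal among bicausal couplings for classes of scalar equations. Here no causality constraint is imposed, and the main task is to show that causality appears in the limit. We are not aware of an earlier result that obtains the It\^o map as a limit of Brenier maps.

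\subsection{Organization}
Section~\ref{sec:bg} sets up the transport problems and defines KR couplings in continuous time. Section~\ref{sec:main} contains the convergence results, Section~\ref{sec:rates} the error bounds and counterexamples, and Section~\ref{sec:disc} some open questions. The main theorem is proved in Appendix~\ref{app:main}, with auxiliary lemmas in Appendices~\ref{app:B} and~\ref{app:C}.

\section{Background, Notation and Assumptions}\label{sec:bg}

\subsection{Formulations of Optimal Transport on Paths}
Let $\Omega$ be the space of continuous paths $x\colon[0,1]\to\R^d$ with $x_0=0$, with the supremum norm $\|x\|$. We write $(X,Y)$ for the coordinates on $\Omega\times\Omega$ and $\Pi(\mu,\nu)$ for the plans with marginals $\mu$ and $\nu$.

A \emph{weight} is a finite Borel measure $w$ on $(0,1]$ whose tail $W(t)=w((t,1])$ is positive for $t<1$. We set $W=0$ on $[1,\infty)$ and
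\[
c_w(x,y)=\int|x_t-y_t|^2\,w(dt).
\]
The costs \eqref{eq:disc} and \eqref{eq:cont} correspond to $w_{N,\eps}=\sum_{i=1}^N\eps^{i-1}\delta_{i/N}$ and $w_\eps=\eps^tdt$, with $\eps\in(0,1)$.

We call a plan $\gamma$ \emph{$c_w$-optimal} if its support is $c_w$-cyclically monotone. When $\int c_w\,d\gamma<\infty$, this holds if and only if $\gamma$ minimizes the cost among plans with its marginals \cite[Theorem 5.10]{Vi}. For two points $(x,y),(x',y')\in\supp\gamma$, cyclical monotonicity reads
\begin{equation}\label{eq:mono}
\int(x_u-x'_u)\cdot(y_u-y'_u)\,w(du)\ge0 .
\end{equation}
On a separable Hilbert space, the quadratic optimal plan from a nondegenerate Gaussian measure to a measure with finite second moment is unique and is induced by a map \cite[Theorem 6.2.10]{AGS}. Applied in $L^2(w_\eps;\R^d)$, this defines the maps $T_\eps$ of the introduction.

\subsection{Triangular Couplings and Assumptions}
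The finite-dimensional result is as follows. We use it only in Corollary~\ref{cor:dim}.

\begin{theorem}[Theorem 2.1 in \cite{CGS}]\label{thm:cgs}
For two absolutely continuous probability measures on $\R^N$ with finite second moments, $T_{N,\eps}\to T_{N,\KR}$ in $L^2$ of the source measure as $\eps\to0$.
\end{theorem}

On path space, the following condition takes the place of absolute continuity.

\begin{assumption}\label{as:law}
The law $\mu\in\mathcal P(\Omega)$ has the following properties.
\begin{itemize}
\item[$(\mathcal A_1)$] The coordinate process is a semimartingale in its own augmented filtration. We write it as $A^\mu+M^\mu$, where $A^\mu$ is continuous of finite variation, $M^\mu$ is a continuous local martingale, and both start at $0$.
\item[$(\mathcal A_2)$] $\langle M^\mu\rangle_t=\int_0^ta^\mu_s\,ds$, where $a^\mu_s$ is positive definite $ds\otimes\mu$-almost everywhere.
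\end{itemize}
\end{assumption}

This covers every weak solution of \eqref{eq:sde} with invertible $\sigma$, reflected Brownian motion, Brownian bridges, and all laws absolutely continuous with respect to these. We put $\sigma^\mu=(a^\mu)^{1/2}$. By L\'evy's theorem, the \emph{innovation}
\[
B^\mu_t=\int_0^t(\sigma^\mu_s)^{-1}dM^\mu_s
\]
is a Brownian motion under $\mu$. On $\Omega\times\Omega$, objects with superscript $\mu$ are evaluated at $X$ and objects with superscript $\nu$ at $Y$.

\begin{assumption}\label{as:steep}
The weights $(w_n)$ are \emph{steep}: $W_n(s)/W_n(t)\to0$ whenever $0\le t<s\le1$.
\end{assumption}

The weights $w_\eps$ are steep as $\eps\to0$, since $W(t+h)\le\eps^hW(t)$. The weights $w_{N,\eps}$ are steep as $N\to\infty$ and $\eps^N\to0$, since $W(t+j/N)\le\eps^jW(t)$. Comparing with a finite grid and using that $W_n$ is monotone, one sees that steepness is automatically uniform:
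\begin{equation}\label{eq:unif}
\sup_{0\le t\le1-\delta}W_n(t+\delta)/W_n(t)\to0\qquad\text{for every }\delta\in(0,1).
\end{equation}

Let $\F^X_t$ and $\F^Y_t$ be generated by $X$ and $Y$ up to time $t$. A plan is \emph{bicausal} if, for every $t$, the $\sigma$-fields $\F^X_t$ and $\F^Y_1$ are conditionally independent given $\F^Y_t$, and the same holds with $X$ and $Y$ exchanged. This is the version for plans of being triangular with a triangular inverse. It implies that $M^\mu$ and $M^\nu$ remain local martingales in the joint filtration of $(X,Y)$.

The optimal map from $\mathcal N(0,a)$ to $\mathcal N(0,a')$ is the positive definite matrix
\[
G(a,a')=a^{-1/2}\big(a^{1/2}a'a^{1/2}\big)^{1/2}a^{-1/2},
\]
which satisfies $GaG=a'$; see \cite{OP}.

\begin{definition}[KR coupling]\label{def:kr}
Let $\mu,\nu$ satisfy Assumption~\ref{as:law}. A plan $\gamma\in\Pi(\mu,\nu)$ is a \emph{KR coupling} if it is bicausal and, $\gamma$-almost surely,
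\begin{equation}\label{eq:kr}
M^\nu_t=\int_0^tG(a^\mu_s,a^\nu_s)\,dM^\mu_s,\qquad t\in[0,1].
\end{equation}
\end{definition}

For $d=1$, \eqref{eq:kr} says that $B^\mu=B^\nu$, which is the synchronous coupling of \cite{BKR}. For $d>1$ it is the continuous-time form of the adapted Brenier coupling \cite{BPP,GW}. The next assumption is needed only for uniqueness and for rates.

\begin{assumption}\label{as:lip}
The law is that of the solution of $dY_t=b(t,Y_t)dt+\sigma(t,Y_t)dB_t$, $Y_0=0$, where $b,\sigma$ are bounded and Lipschitz on $[0,1]\times\R^d$, and $\sigma$ is symmetric with $\sigma\ge cI$ for some $c>0$.
\end{assumption}

\begin{proposition}\label{prop:uniq}
There is at most one KR coupling in each of the following cases.
\begin{enumerate}
\item $\mu$ is Wiener measure. The coupling is then $\gamma_{\KR}=(B^\nu,\id)_\sharp\nu$.
\item $d=1$, and $X$ is $\mu$-almost surely a Borel function of $B^\mu$.
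\item Both laws satisfy Assumption~\ref{as:lip}.
\end{enumerate}
\end{proposition}

\begin{proof}
In cases (1) and (2), \eqref{eq:kr} gives $B^\mu=B^\nu$, so $X$ is a prescribed function of $Y$. In case (3), $(X,Y)$ solves a system driven by $B^\mu$ whose diffusion coefficients $\sigma^\mu$ and $G(a^\mu,a^\nu)\sigma^\mu$ are Lipschitz in $(X_t,Y_t)$, as are its drifts. Its law is therefore unique.
\end{proof}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_q$ for $L^q$ norms of random variables, and $\rightharpoonup$ for narrow convergence. The canonical filtration of $\Omega$ is $(\F_t)$, and $x^t=x_{\cdot\wedge t}$. We take $a^\mu$ to be $(\F_t)$-predictable and everywhere positive definite. The total variation of $A$ on $[0,t]$ is $|A|_t$, and
\[
V^\mu_t=|A^\mu|_t+\int_0^t|\sigma^\mu_s|^2ds .
\]
``In $\gamma_n$-probability'' means that the $n$th random variable is considered under $\gamma_n$.

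Given a weight $w$, a law $\nu$ satisfying Assumption~\ref{as:law}, and times $0\le t<s\le1$, we set
\begin{equation}\label{eq:local}
\begin{gathered}
p=\frac{w|_{(t,1]}}{W(t)},\qquad k(v)=\frac{W(v)}{W(t)},\qquad \kappa=\Big(\int_t^sk^2\,dv\Big)^{1/2},\qquad \xi=\frac1\kappa\int_t^sk\,dB^\nu,\\
Z(y)=\frac1\kappa\int(y_u-y_t)\,p(du),\qquad e(y)=\frac1\kappa\int|y_u-y_t|^2\,p(du).
\end{gathered}
\end{equation}
Under $\nu$, the vector $\xi$ is standard Gaussian and independent of $\F_t$. We use an $\F_s$-measurable version of it. Note that $\int(u-t)\,p(du)=\int_t^1k\,dv$. A subscript $n$ indicates that $w=w_n$.

\section{It\^o Maps via Weighted Costs}\label{sec:main}

\subsection{Statement of Main Results}
The soft-constrained problem of \cite{BHNZ} carries over to paths without change.

\begin{definition}[Soft-constrained problem]
For $\lambda>0$, let
\begin{equation}\label{eq:soft}
K_{w,\lambda}(\mu,\nu)=\min_\gamma\Big\{\lambda\,\dkl(Y_\sharp\gamma\,\|\,\nu)+\int c_w\,d\gamma\ :\ X_\sharp\gamma=\mu\Big\}.
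\end{equation}
\end{definition}

Minimizers exist, because the functional is lower semicontinuous and $\dkl(\cdot\|\nu)$ has compact sublevel sets. Their second marginal varies with $w$ and $\lambda$, so, as in \cite{BHNZ}, we allow moving marginals from the outset. The results of this section are the following.
\begin{enumerate}
\item Theorem~\ref{thm:main} shows that limits of optimal plans for steep weights are KR couplings.
\item Theorem~\ref{thm:ito} identifies the limit for a Wiener source and decides when the maps converge.
\item Corollaries~\ref{cor:soft} and~\ref{cor:dim} apply these results to \eqref{eq:soft} and to sampled processes.
\end{enumerate}

\subsection{Convergence to a Knothe-Rosenblatt coupling}

\begin{theorem}[From OT to KR in continuous time]\label{thm:main}
Let $\mu,\nu$ satisfy Assumption~\ref{as:law} and let $(w_n)$ be steep. Let $\gamma_n$ be $c_{w_n}$-optimal plans whose marginals $\mu_n,\nu_n$ converge in total variation to $\mu,\nu$. Then $(\gamma_n)$ is tight, and each of its limit points is a KR coupling of $\mu$ and $\nu$. In the cases of Proposition~\ref{prop:uniq}, the whole sequence converges.
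\end{theorem}

\begin{proof}[Proof Sketch]
Fix $t$ and condition on the past $Y^t$. The weighted future increment $Z_n(Y)$ is close to a nondegenerate Gaussian vector. By \eqref{eq:mono}, the pair $(Z_n(Y),X_t)$ lies with high probability in a nearly monotone subset of $\R^d\times\R^d$, and such a set is nearly a graph. Hence $X_t$ is nearly a function of $Y$ up to a time slightly after $t$. The same holds with $X$ and $Y$ exchanged, which makes the limit bicausal.

Next, compare $\gamma_n$ with the plan that agrees with it up to time $t$ and then correlates the two innovations as well as possible. Optimality says that, on average over $u>t$ with respect to $w_n$, the covariance $\E[X_u\cdot Y_u]$ is at least that of this competitor. A maximum principle converts these local inequalities into a lower bound for $\E[X_1\cdot Y_1]$. Together with the first part, this forces $\tr\langle M^\mu,M^\nu\rangle$ to take its largest possible value in the limit, which is equivalent to \eqref{eq:kr}. The complete proof is in Appendix~\ref{app:main}.
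\end{proof}

\subsection{Convergence to the It\^o map}
Let $\mu$ be Wiener measure. Under $\gamma_{\KR}=(B^\nu,\id)_\sharp\nu$, the pair $(X,Y)$ is a weak solution of
\begin{equation}\label{eq:can}
Y_t=A^\nu_t(Y)+\int_0^t\sigma^\nu_s(Y)\,dX_s .
\end{equation}
If $\nu$ comes from \eqref{eq:sde} with $\sigma$ symmetric positive definite, then \eqref{eq:can} is that equation. A \emph{strong solution} is a Borel map $T_{\KR}\colon\Omega\to\Omega$ such that, under $\mu$, the process $Y=T_{\KR}(X)$ has law $\nu$, is adapted to the completed filtration of $X$, and satisfies \eqref{eq:can}.

\begin{theorem}[From Brenier to It\^o]\label{thm:ito}
In the setting of Theorem~\ref{thm:main}, let $\mu$ be Wiener measure. Then $\gamma_n\rightharpoonup\gamma_{\KR}$. Moreover:
\begin{enumerate}
\item If a strong solution exists, then $\|Y-T_{\KR}(X)\|\to0$ in $\gamma_n$-probability. The convergence holds in mean square if $\gamma_n\in\Pi(\mu,\nu)$ and $\int\|y\|^2d\nu<\infty$.
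\item If no strong solution exists and $\gamma_n=(\id,T_n)_\sharp\mu$, then no subsequence of $(T_n)$ converges in $\mu$-probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The plans converge by Theorem~\ref{thm:main} and Proposition~\ref{prop:uniq}.

(1) If $Y=T_{\KR}(X)$ satisfies \eqref{eq:can}, then $M^\nu(Y)=\int\sigma^\nu dX$, so $X=B^\nu(Y)$. Hence $(\id,T_{\KR})_\sharp\mu=\gamma_{\KR}$, and Lemma~\ref{lem:lusin} gives
\[
\int1\wedge\|y-T_{\KR}(x)\|\,d\gamma_n\to\int1\wedge\|y-T_{\KR}(x)\|\,d\gamma_{\KR}=0 .
\]
Under the additional hypotheses, $Y$ and $T_{\KR}(X)$ both have law $\nu$, so the squared distance is uniformly integrable.

(2) If a subsequence converges to $T$, then $\gamma_{\KR}=(\id,T)_\sharp\mu$. For bounded $\F_t$-measurable $f$, bicausality gives $f(Y)=\E[f(Y)\mid X]=\E[f(Y)\mid\F^X_t]$. Thus $T(X)$ is adapted, and $T$ is a strong solution.
\end{proof}

\begin{remark}
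Both alternatives occur. For reflected Brownian motion, $T_\eps$ converges to Skorokhod's map $x\mapsto(x_t-\min_{s\le t}x_s)_t$. For Tsirelson's equation \cite{Ts}, which has $\sigma=1$ and a bounded drift, the plans converge and the maps do not.
\end{remark}

\begin{corollary}[Soft constraint]\label{cor:soft}
Let $\mu,\nu$ satisfy Assumption~\ref{as:law}, with $\int\|x\|^2d\mu+\int\|y\|^2d\nu<\infty$. Let $(w_n)$ be steep, let $\liminf_n\lambda_n/W_n(0)>0$, and let $\gamma_n$ be a minimizer for $K_{w_n,\lambda_n}(\mu,\nu)$. Then $(\gamma_n)$ satisfies the hypotheses of Theorem~\ref{thm:main}, and those of Theorem~\ref{thm:ito} if $\mu$ is Wiener measure.
\end{corollary}

\begin{proof}
The function $m(t)=\int|x_t-y_t|^2d(\mu\otimes\nu)$ is continuous and $m(0)=0$. Testing \eqref{eq:soft} with $\mu\otimes\nu$ gives, for every $s\in(0,1)$,
\[
\lambda_n\dkl(Y_\sharp\gamma_n\|\nu)\le W_n(0)\sup_{[0,s]}m+W_n(s)\sup_{[0,1]}m .
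\]
Hence $\dkl(Y_\sharp\gamma_n\|\nu)\to0$, and Pinsker's inequality gives convergence in total variation. Finally, $\gamma_n$ has finite cost and minimizes it among plans with the same marginals.
\end{proof}

For the cost \eqref{eq:cont}, any joint limit $(\eps,\lambda)\to(0,\infty)$ is thus allowed. Even a fixed $\lambda$ suffices, because the two processes start at the same point.

\begin{corollary}[Uniformity in the dimension]\label{cor:dim}
Let $d=1$ and let $\mu$ be Wiener measure. Let $\nu$ satisfy Assumption~\ref{as:law} and $\int\|y\|^2d\nu<\infty$, and suppose that a strong solution exists. Put $\pi_N(x)=(x_{i/N})_{i=1}^N$, and suppose that each $(\pi_N)_\sharp\nu$ is absolutely continuous. Let $T_{N,\eps}$ and $T_{N,\KR}$ be the maps from $(\pi_N)_\sharp\mu$ to $(\pi_N)_\sharp\nu$, and let $|\cdot|_\infty$ be the maximum norm. Then
\[
\int|T_{N,\eps}\circ\pi_N-\pi_N\circ T_{\KR}|_\infty^2\,d\mu\to0\qquad\text{as }N\to\infty,\ \eps^N\to0,
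\]
and
\[
\lim_{r\to0}\ \sup_{N\ge1,\ \eps^N\le r}\ \int|T_{N,\eps}-T_{N,\KR}|_\infty^2\,d(\pi_N)_\sharp\mu=0 .
\]
\end{corollary}

\begin{proof}
Extend the optimal plan on $\R^N\times\R^N$ to $\Omega\times\Omega$ by sampling each path from its conditional law given its grid values. The result is a $c_{w_{N,\eps}}$-optimal plan in $\Pi(\mu,\nu)$, so the first claim follows from Theorem~\ref{thm:ito}.

For the second, consider a sequence with $\eps_n^{N_n}\to0$. After passing to a subsequence, either $N_n$ is constant or $N_n\to\infty$. In the first case $\eps_n\to0$ and Theorem~\ref{thm:cgs} applies. In the second, Theorem~\ref{thm:cgs} provides $\eps_n'\le\eps_n$ such that $T_{N_n,\eps'_n}$ is within $1/n$ of $T_{N_n,\KR}$ in $L^2$. Now apply the first claim to both $\eps_n$ and $\eps'_n$.
\end{proof}

\section{Rates and Sharpness}\label{sec:rates}

In this section $\mu$ is Wiener measure. We measure the distance from $\gamma\in\Pi(\mu,\nu)$ to $\gamma_{\KR}$ by
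\[
\err(\gamma)=\sup_{0\le t\le1}\big\|X_t-B^\nu_t(Y)\big\|_{L^2(\gamma)} .
\]
Since $B^\nu$ inverts the It\^o map, for a plan induced by $T$ this is the distance from $T_{\KR}^{-1}\circ T$ to the identity.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\nu$ satisfy Assumption~\ref{as:lip} and let $0<\alpha<1/8$. Let $h\in(0,1)$, and let $w$ be a weight with $W(t+h)\le W(t)/2$ for all $t\ge0$. Then every $c_w$-optimal $\gamma\in\Pi(\mu,\nu)$ satisfies
\[
\err(\gamma)\le Ch^\alpha,
\]
where $C$ depends only on $\alpha,d,b,\sigma$. In particular, $\err(\gamma)\le C(\log\frac1\eps)^{-\alpha}$ for $w_\eps$, and $\err(\gamma)\le C\big(N^{-1}+(N\log\frac1\eps)^{-1}\big)^{\alpha}$ for $w_{N,\eps}$.
\end{theorem}

\begin{proof}
Expectations are under $\gamma$. We drop the superscript $\nu$ and write $b_t=b(t,Y_t)$ and $\sigma_t=\sigma(t,Y_t)$.

All moments of $\|X\|$ and $\|Y\|$ are finite, and $4\alpha<1/2$. Lemma~\ref{lem:quant} and interpolation therefore give an exponent $q>1$, depending only on $\alpha$, such that
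\[
\|X_t-\E[X_t\mid\F^Y_t]\|_q+\|Y_t-\E[Y_t\mid\F^X_t]\|_q\le Ch^{4\alpha}\qquad\text{for all }t .
\]
Let $u_1,u_2\le t$, let $f_1,f_2$ be Lipschitz, and let $Q$ be a function of $X$ with $\E[Q\mid\F^X_t]=0$. Then
\begin{equation}\label{eq:orth}
|\E[f_1(Y_{u_1})f_2(Y_{u_2})\,Q]|\le Ch^{4\alpha},
\end{equation}
where $C$ also depends on $|f_i(0)|$, the Lipschitz constants and the moments of $Q$. Indeed, the expectation vanishes when each $Y_{u_i}$ is replaced by $\E[Y_{u_i}\mid\F^X_{u_i}]$, and H\"older's inequality bounds the difference. The same estimate holds with $X$ and $Y$ exchanged.

Let $m=\lceil h^{-2\alpha}\rceil$ and $t_i=i/m$, so that $1/m+mh^{4\alpha}\le3h^{2\alpha}$. Let $\Delta_i$ denote the increment over $[t_i,t_{i+1}]$, and put $\bar B_{t_j}=\sum_{i<j}\sigma_{t_i}^{-1}\Delta_iM$. The It\^o isometry gives $\E|\bar B_{t_j}-B_{t_j}|^2\le C/m$.

Let $P$ be either $M$ or $\bar B$. In $\E[X_{t_j}\cdot\Delta_iP]$, with $i<j$, split $X_{t_j}=X_{t_i}+\Delta_iX+(X_{t_j}-X_{t_{i+1}})$. The first part is controlled by \eqref{eq:orth} with $X$ and $Y$ exchanged. The third is controlled by \eqref{eq:orth}, because $\Delta_iM=Y_{t_{i+1}}-Y_{t_i}-\int_{t_i}^{t_{i+1}}b_u\,du$. Summing over $i$,
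\begin{equation}\label{eq:diag}
\E[X_{t_j}\cdot P_{t_j}]=\sum_{i<j}\E[\Delta_iX\cdot\Delta_iP]+O(h^{2\alpha}).
\end{equation}
Also $\E[(X_1-X_u)\cdot b_u]=O(h^{4\alpha})$ by \eqref{eq:orth}. Hence Lemma~\ref{lem:cov} gives $\E[X_1\cdot M_1]\ge\E\int_0^1\tr\sigma_u\,du-Ch^{4\alpha}$, and by \eqref{eq:diag},
\begin{equation}\label{eq:cross}
\sum_i\E[\Delta_iX\cdot\Delta_iM]\ge\E\int_0^1\tr\sigma_u\,du-Ch^{2\alpha}.
\end{equation}

Since $\sigma\ge cI$,
\[
c\,|\Delta_iX-\Delta_i\bar B|^2\le\Delta_iX\cdot\sigma_{t_i}\Delta_iX+\Delta_iM\cdot\sigma_{t_i}^{-1}\Delta_iM-2\,\Delta_iX\cdot\Delta_iM .
\]
The first term on the right has mean $m^{-1}\E\tr\sigma_{t_i}+O(h^{4\alpha})$, by \eqref{eq:orth}. The second has mean $\E\int_{t_i}^{t_{i+1}}\tr(\sigma_{t_i}^{-1}\sigma_u^2)\,du$. With \eqref{eq:cross} we obtain
\[
c\sum_i\E|\Delta_iX-\Delta_i\bar B|^2\le\sum_i\E\int_{t_i}^{t_{i+1}}\big|\sigma_{t_i}^{-1/2}(\sigma_u-\sigma_{t_i})\big|^2du+Ch^{2\alpha}\le Ch^{2\alpha}.
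\]
Each of $X$ and $\bar B$ has orthogonal increments. Thus \eqref{eq:diag} with $P=\bar B$ yields
\[
\E|X_{t_j}-\bar B_{t_j}|^2=\sum_{i<j}\E|\Delta_iX-\Delta_i\bar B|^2+O(h^{2\alpha})\le Ch^{2\alpha}.
\]
Replacing $\bar B$ by $B$, and passing to times between grid points, adds at most $C/m$.

For the two special cases take $h=1/\log_2\frac1\eps$ and $h=N^{-1}\lceil1/\log_2\frac1\eps\rceil$. If $h\ge1$ the bounds are trivial, since $\err(\gamma)\le2\sqrt d$.
\end{proof}

A single Gaussian target shows that steepness is necessary and that no rate polynomial in $\eps$ is possible.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d=1$ and let $\nu$ be the law of $\int_0^\cdot(1+v)\,dB_v$. For every weight $w$, every $c_w$-optimal $\gamma\in\Pi(\mu,\nu)$ and all $0\le t<t+2\ell\le1$,
\[
\err(\gamma)\ge\frac{\ell^{3/2}}{5}\,\frac{W(t+2\ell)}{W(t)} .
\]
Consequently, $c_{w_n}$-optimal plans in $\Pi(\mu,\nu)$ converge to $\gamma_{\KR}$ if and only if $(w_n)$ is steep. For $w_\eps$ with $\eps\le e^{-4}$, we have $\err(\gamma)\ge\frac1{50}(\log\frac1\eps)^{-3/2}$.
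\end{theorem}

\begin{proof}
Let $I_1=[t,t+\ell]$ and $I_2=[t+\ell,t+2\ell]$. Let $g_i$ be the increment of $X$ over $I_i$, and let $h_i(u)$ be the length of $I_i\cap[0,u]$. The variables $g_1,g_2$ are independent $\mathcal N(0,\ell)$, and they are independent of $X-\ell^{-1}(g_1h_1+g_2h_2)$. Rotating $(g_1,g_2)$ therefore preserves the law of $X$. Differentiating the cost in the angle of rotation gives
\[
\int\E[Y_uD_u]\,w(du)=0,\qquad\text{where }D_u=g_2h_1(u)-g_1h_2(u).
\]
Put $\bar Y_u=\int_0^u(1+v)\,dX_v=(1+u)X_u-\int_0^uX_v\,dv$. Then $\|Y_u-\bar Y_u\|_2\le3\err(\gamma)$, and
\[
\E[\bar Y_uD_u]=\int_{I_2\cap[0,u]}\int_{I_1\cap[0,u]}(v-v')\,dv'dv .
\]
This is nonnegative, and it equals $\ell^3$ for $u\ge t+2\ell$. Since $D_u=0$ for $u\le t$ and $\|D_u\|_2\le\sqrt2\,\ell^{3/2}$,
\[
\ell^3\,W(t+2\ell)\le\int\E[(\bar Y_u-Y_u)D_u]\,w(du)\le3\sqrt2\,\ell^{3/2}\err(\gamma)\,W(t).
\]
This proves the inequality.

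If $\gamma_n\rightharpoonup\gamma_{\KR}$, then $\err(\gamma_n)\to0$ by Lemma~\ref{lem:lusin} and uniform integrability, so $(w_n)$ is steep. The converse is Theorem~\ref{thm:ito}. For $w_\eps$, take $t=0$ and $\ell=1/\log\frac1\eps$, so that $W(2\ell)/W(0)\ge e^{-2}-e^{-4}>1/10$.
\end{proof}

\begin{proposition}[Failure for degenerate noise]\label{prop:deg}
Let $d=2$ and $r_t=(\cos t,\sin t)$. Let $\nu$ be the law of the solution of the linear equation
\[
dY_t=\dot r_t\,(r_t\cdot Y_t)\,dt+r_tr_t^\top dX_t,\qquad Y_0=0,
\]
whose diffusion coefficient is symmetric, positive semidefinite and of rank one. For steep weights, the optimal plans in $\Pi(\mu,\nu)$ converge, but not to the plan induced by the It\^o map of this equation.
\end{proposition}

\begin{proof}
The It\^o map is $Y_t=r_t\int_0^tr_s\cdot dX_s$. Under any coupling we therefore have $Y_t=r_t\beta_t$, where $\beta_t=r_t\cdot Y_t$ is a scalar Brownian motion. Put $P_t=r_t\cdot X_t$. Then
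\[
|X_t-Y_t|^2=(P_t-\beta_t)^2+(\dot r_t\cdot X_t)^2,
\]
so the law of $(P,\beta)$ under an optimal plan is optimal for the scalar problem. The process $P$ is a semimartingale with quadratic variation $t$, and it remains one in its own filtration by Stricker's theorem \cite[Theorem II.4]{Pr}. By Theorem~\ref{thm:main}, under any limit plan $\beta$ is the innovation of $P$. This determines the limit, and shows that $\beta$ is a function of $P$.

Suppose that the limit were induced by the It\^o map. Then $P_t-\beta_t=\int_0^t\dot r_s\cdot X_s\,ds$. Both components of $X$ in the frame $(r,\dot r)$ would be functions of $P$, so $X=f(P)$ almost surely for some Borel $f$. But adding the Cameron-Martin path $t\mapsto t\,\dot r_t$ to $X$ preserves null sets and leaves $P$ unchanged. This is a contradiction.
\end{proof}

\section{Discussion}\label{sec:disc}

The results above recover the solution map of a stochastic equation, and the innovation of an observed process, from an ordinary transport problem between laws on paths. For computation they have two consequences. The ratio between the first and last weights, and not the ratio between neighbouring weights, controls the error as the grid is refined. On the other hand, the error can decay as slowly as a power of the logarithm of that ratio, so high accuracy requires very ill-conditioned costs.

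Several questions remain. We do not know the sharp exponent between those of Theorems~\ref{thm:upper} and~\ref{thm:lower}. When the KR coupling is not unique, we do not know whether the optimal plans select one. Processes with jumps, fractional processes, and marginals known only through samples are not covered. Finally, Proposition~\ref{prop:deg} suggests that for degenerate diffusions the limit is described by a filtering problem, which it would be interesting to identify in general.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The marginals converge, so $(\gamma_n)$ is tight. Passing to a subsequence, assume that $\gamma_n\rightharpoonup\gamma\in\Pi(\mu,\nu)$. Steps 1 and 2 show that $\gamma$ is bicausal. Steps 3 to 6 prove \eqref{eq:kr}.

\step{Step 1: the plans are asymptotically triangular.}
We claim that there are step processes $U^n$ on $\Omega$, adapted to $(\F_t)$, such that
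\begin{equation}\label{eq:adapt}
\sup_t|X_t-U^n_t(Y)|\to0\qquad\text{in $\gamma_n$-probability.}
\end{equation}
By symmetry, the same will hold with $X$ and $Y$ exchanged.

Fix a time $t$ that is regular for both $\mu$ and $\nu$ in the sense of Lemma~\ref{lem:gauss}. Fix also $s\in(t,1]$ and $R,\delta>0$. In the notation \eqref{eq:local}, put $z_n=\sigma^\nu_t\xi_n$. This vector is $\F_s$-measurable, and under $\nu$ its conditional law given $\F_t$ is $\mathcal N(0,a^\nu_t)$. By Lemma~\ref{lem:gauss} and convergence in total variation, there are numbers $\eta_n\to0$ such that
\[
e_n(x)+e_n(y)+|Z_n(y)-z_n(y)|\le\eta_n
\]
with $\gamma_n$-probability tending to one. By Lusin's theorem there are compact sets $\Gamma_n\subset\supp\gamma_n$ on which this inequality holds, $|x_t|\le R$, and $(x,y)\mapsto z_n(y)$ is continuous, and which satisfy
\[
\liminf_n\gamma_n(\Gamma_n)\ge\mu(|x_t|\le R).
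\]

Let $(x,y),(x',y')\in\Gamma_n$ with $y=y'$ on $[0,t]$. Only times $u>t$ contribute to \eqref{eq:mono}. Divide \eqref{eq:mono} by $\kappa_nW_n(t)$ and write $x_u=x_t+(x_u-x_t)$, and likewise for $x'$. Young's inequality gives
\[
0\le(x_t-x'_t)\cdot\big(Z_n(y)-Z_n(y')\big)+e_n(x)+e_n(x')+e_n(y)+e_n(y'),
\]
and hence
\begin{equation}\label{eq:near}
(x_t-x'_t)\cdot\big(z_n(y)-z_n(y')\big)\ge-(4R+2)\eta_n .
\end{equation}

Consider the compact set $S_n=\{(y^t,z_n(y),x_t):(x,y)\in\Gamma_n\}$. Let $S_n(q)\subset\R^d\times\R^d$ be its section at $y^t=q$. With the notation of Lemma~\ref{lem:graph}, the set $\mathbf D_n=\{(q,z):z\in D_\delta(S_n(q))\}$ is compact. By \eqref{eq:near}, that lemma applies to $(S_n(q))_n$ for every $q$. Dominated convergence gives
\[
\nu\big((y^t,z_n(y))\in\mathbf D_n\big)=\int\mathcal N\big(0,a^\nu_t(y)\big)\big(D_\delta(S_n(y^t))\big)\,\nu(dy)\to0,
\]
and the same holds with $\nu_n$ in place of $\nu$.

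Define a Borel map $f_n$ by $f^i_n(q,z)=\min\{\chi^i:(q,z,\chi)\in S_n\}$ for $i=1,\dots,d$, with the value $0$ if the set is empty. If $(x,y)\in\Gamma_n$ and $(y^t,z_n(y))\notin\mathbf D_n$, then $|x_t-f_n(y^t,z_n(y))|\le\sqrt d\,\delta$. Since $R$ and $\delta$ are arbitrary,
\begin{equation}\label{eq:onetime}
\inf\Big\{\int1\wedge|x_t-f(y)|\,d\gamma_n\ :\ f\text{ is }\F_s\text{-measurable}\Big\}\to0 .
\end{equation}

Now take a partition $0=t_0<t_1<\dots<t_m=1$ whose interior points are regular. Set $U^n=0$ on $[0,t_2)$. For $1\le i\le m-2$, let $U^n$ on $[t_{i+1},t_{i+2})$ be an approximation of $X_{t_i}$ given by \eqref{eq:onetime} with $s=t_{i+1}$, and keep the last value at time $1$. Up to a term tending to zero in probability, $\sup_t|X_t-U^n_t(Y)|$ is bounded by the modulus of continuity of $X$ at twice the mesh. A diagonal argument over finer partitions gives \eqref{eq:adapt}.

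\step{Step 2: the limit is bicausal.}
Fix $t$ and times $u_1,\dots,u_m\le t$. Let $f$ be bounded and Lipschitz, let $g$ be bounded and Borel on $\Omega$, and put $g_0=g-\E_\nu[g\mid\F_t]$. By Lemma~\ref{lem:lusin}, \eqref{eq:adapt} and the convergence of $\nu_n$ in total variation,
\[
\int f(x_{u_1},\dots,x_{u_m})\,g_0(y)\,d\gamma=\lim_n\int f\big(U^n_{u_1}(y),\dots,U^n_{u_m}(y)\big)\,g_0(y)\,d\nu=0 .
\]
The last equality holds because $U^n$ is adapted. By the monotone class theorem, $\E_\gamma[\varphi\mid Y]=\E_\gamma[\varphi\mid\F^Y_t]$ for every bounded $\F^X_t$-measurable $\varphi$. Together with the symmetric statement, this says that $\gamma$ is bicausal.

\step{Step 3: localization.}
Fix $\theta\in(0,1/8)$. By Lusin's theorem there is a compact set $K^\mu\subset\Omega$, with $\mu(K^\mu)\ge1-\theta$, on which the map
\[
x\mapsto(V^\mu(x),\sigma^\mu(x))\in C([0,1])\times L^2([0,1];\R^{d\times d})
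\]
is continuous. Choose $K^\nu$ in the same way. On these sets, the paths and the functions $V$ are bounded by a constant $R$ and have a common bounded modulus of continuity $\omega$. From now on, $C$ denotes constants that depend only on $d$, $R$ and $\omega$.

Let $\phi_n=\mathbf 1_{K^\mu}\,d(\mu_n\wedge\mu)/d\mu_n$ and $\psi_n=\mathbf 1_{K^\nu}\,d(\nu_n\wedge\nu)/d\nu_n$. The measure $\phi_n(x)\psi_n(y)\gamma_n$ has mass at least $1-2\theta-o(1)$. Let $\tilde\gamma_n$ be its normalization. For large $n$ we have $\tilde\gamma_n\le2\gamma_n$, and the marginals of $\tilde\gamma_n$ satisfy $\tilde\mu_n\le2\mu$ and $\tilde\nu_n\le2\nu$. The support of $\tilde\gamma_n$ is compact and cyclically monotone, so $\tilde\gamma_n$ minimizes the cost in $\Pi(\tilde\mu_n,\tilde\nu_n)$. Along a subsequence,
\begin{equation}\label{eq:dom}
\tilde\gamma_n\rightharpoonup\tilde\gamma,\qquad\text{with }\tilde\gamma\le(1-2\theta)^{-1}\gamma .
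\end{equation}
For the rest of the proof, $\E$ denotes expectation under $\tilde\gamma_n$, and we mostly suppress $n$.

Lemma~\ref{lem:girs} provides drifts $\vartheta^\bullet$ and Brownian motions $\tilde B^\bullet$ for $\bullet\in\{\mu,\nu\}$, each in the filtration of its own marginal. Thus $X=\tilde A^\mu+\tilde M^\mu$ and $Y=\tilde A^\nu+\tilde M^\nu$, where
\[
\tilde A^\bullet=A^\bullet+\int\sigma^\bullet\vartheta^\bullet\,dv,\qquad\tilde M^\bullet=\int\sigma^\bullet\,d\tilde B^\bullet .
\]
Each $\tilde M^\bullet$ is a martingale in that filtration, with $\E|\tilde M^\bullet_1|^2\le R$. Put
\[
H(u)=u+\sum_\bullet\E\Big[V^\bullet_u+\int_0^u|\vartheta^\bullet|^2dv\Big],
\]
so that $H(1)\le C$. For $t<u$, write $\Delta$ for the increment from $t$ to $u$. By Cauchy-Schwarz, $\Delta|\tilde A^\bullet|\le\Delta V^\bullet+(\Delta V^\bullet\int_t^u|\vartheta^\bullet|^2dv)^{1/2}$. Therefore
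\begin{equation}\label{eq:incr}
\E\big(\Delta|\tilde A^\bullet|\big)^2\le2\omega(u-t)\,\Delta H,\qquad\E|\Delta X|^2+\E|\Delta Y|^2\le C\,\Delta H .
\end{equation}

Let $\hat X_t=\E[X_t\mid\F^Y_t]$ and $\hat Y_t=\E[Y_t\mid\F^X_t]$. There are random variables $\zeta_n$ with $\|\zeta_n\|_2\to0$ such that
\begin{equation}\label{eq:zeta}
|X_t-\hat X_t|+|Y_t-\hat Y_t|\le\zeta_n\quad\text{almost surely, for every }t .
\end{equation}
To see this, project $U^n$ onto the ball of radius $R$ and put $\zeta'=\sup_t|X_t-U^n_t(Y)|$. Then $\|\zeta'\|_2\to0$ by \eqref{eq:adapt} and boundedness, and $|X_t-\hat X_t|\le\zeta'+\E[\zeta'\mid\F^Y_t]$. By Doob's inequality, the essential supremum over $t$ of the last term has $L^2$ norm at most $2\|\zeta'\|_2$. The argument for $Y$ is the same.

\step{Step 4: a competitor that restarts at time $t$.}
For $d\times d$ matrices let
\[
F(\sigma,\sigma')=\max_{O\text{ orthogonal}}\tr(\sigma^\top\sigma'O),
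\]
which is the sum of the singular values of $\sigma^\top\sigma'$. Put $F_v=F(\sigma^\mu_v,\sigma^\nu_v)$, so that $0\le F_v\le|\sigma^\mu_v||\sigma^\nu_v|$, and define
\[
\Lambda(u)=\E\Big[\int_0^uY_v\cdot d\tilde A^\mu_v+\int_0^uX_v\cdot d\tilde A^\nu_v+\int_0^uF_v\,dv\Big].
\]

Fix $\eta\in(0,1)$. For $\rho\in(0,1)$, define the adapted averages $\bar\sigma^\bullet_t=\rho^{-1}\int_{(t-\rho)^+}^t\sigma^\bullet_v\,dv$, and let
\[
J(u)=\sum_\bullet\E\int_0^u|\sigma^\bullet_v-\bar\sigma^\bullet_v|^2dv .
\]
The set $\sigma^\bullet(K^\bullet)$ is compact in $L^2$, and the averaging operators are contractions that converge strongly to the identity. So we can fix $\rho$, independently of $n$, with $J(1)\le\eta^2$. Then fix $\delta>0$ with $\rho^{-2}\delta+\omega(\delta)\le\eta^2$. On $K^\bullet$ we have $|\bar\sigma^\bullet_v-\bar\sigma^\bullet_t|^2\le4R\rho^{-2}|v-t|$. Hence, for $t<u\le t+\delta$,
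\begin{equation}\label{eq:freeze}
\sum_\bullet\E\int_t^u|\sigma^\bullet_v-\bar\sigma^\bullet_t|^2dv\le2\Delta J+C\eta^2\Delta H .
\end{equation}

For $t\le1-\delta$, construct a plan as follows.
\begin{enumerate}
\item Sample the pasts $(X^t,Y^t)$ from $\tilde\gamma_n$, and an independent Brownian motion $\beta$ on $[t,1]$ with $\beta_t=0$.
\item Choose an orthogonal matrix $O$, as a Borel function of the pasts, that attains $F(\bar\sigma^\mu_t,\bar\sigma^\nu_t)$.
\item Sample $X$ from $\tilde\mu_n$ conditioned on its past and on $\tilde B^\mu_\cdot-\tilde B^\mu_t=\beta$ on $[t,1]$.
\item Sample $Y$ from $\tilde\nu_n$ conditioned on its past and on $\tilde B^\nu_\cdot-\tilde B^\nu_t=O\beta$ on $[t,1]$.
\end{enumerate}
Given both pasts, $\beta$ and $O\beta$ are Brownian motions. Under each marginal, the increments of $\tilde B^\bullet$ after $t$ are Brownian and independent of the past. Hence, given both pasts, $X$ has law $\tilde\mu_n(\cdot\mid X^t)$ and $Y$ has law $\tilde\nu_n(\cdot\mid Y^t)$. In particular, the plan belongs to $\Pi(\tilde\mu_n,\tilde\nu_n)$, and it agrees with $\tilde\gamma_n$ up to time $t$. Write $\E^t$ for its expectation. The optimality of $\tilde\gamma_n$ gives
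\begin{equation}\label{eq:comp}
\int_{(t,1]}\big(\E[X_u\cdot Y_u]-\E^t[X_u\cdot Y_u]\big)\,w_n(du)\ge0 .
\end{equation}

Let $t<u\le t+\delta$. We bound $\E^t[X_u\cdot Y_u]$ from below, using
\[
X_u\cdot Y_u=X_t\cdot Y_t+Y_t\cdot\Delta X+X_t\cdot\Delta Y+\Delta X\cdot\Delta Y .
\]

\emph{The linear terms.} By the description of the conditional laws,
\[
\E^t[Y_t\cdot\Delta X]=\E\big[Y_t\cdot\E[\Delta X\mid\F^X_t]\big]=\E[\hat Y_t\cdot\Delta X]=\E[\hat Y_t\cdot\Delta\tilde A^\mu].
\]
For $v\in[t,u]$ we have $|\hat Y_t-Y_v|\le\zeta_n+\omega(\delta)$, by \eqref{eq:zeta}. Treating the other linear term in the same way, we get
\begin{equation}\label{eq:lin}
\E^t[Y_t\cdot\Delta X+X_t\cdot\Delta Y]\ge\E\Big[\int_t^uY\cdot d\tilde A^\mu+\int_t^uX\cdot d\tilde A^\nu\Big]-\Delta L,
\end{equation}
where $L(u)=\E\big[(\zeta_n+\omega(\delta))(|\tilde A^\mu|_u+|\tilde A^\nu|_u)\big]$. By \eqref{eq:incr}, $L(1)\le C\eta$ for large $n$.

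\emph{The quadratic term.} Under the competitor, $\Delta X=\bar\sigma^\mu_t\beta_u+r^\mu$ and $\Delta Y=\bar\sigma^\nu_tO\beta_u+r^\nu$, where
\[
r^\bullet=\int_t^u(\sigma^\bullet_v-\bar\sigma^\bullet_t)\,d\tilde B^\bullet_v+\Delta\tilde A^\bullet .
\]
Each $r^\bullet$ is a function of one path, so it has the same law as under $\tilde\gamma_n$. By \eqref{eq:incr} and \eqref{eq:freeze}, $\E|r^\bullet|^2\le C(\Delta J+\eta^2\Delta H)$. The choice of $O$ gives
\[
\E^t[\bar\sigma^\mu_t\beta_u\cdot\bar\sigma^\nu_tO\beta_u]=(u-t)\,\E F(\bar\sigma^\mu_t,\bar\sigma^\nu_t).
\]
Young's inequality gives
\begin{align*}
|\Delta X\cdot\Delta Y-\bar\sigma^\mu_t\beta_u\cdot\bar\sigma^\nu_tO\beta_u|
&\le|r^\mu||\Delta Y|+|\Delta X||r^\nu|+|r^\mu||r^\nu|\\
&\le\eta(|\Delta X|^2+|\Delta Y|^2)+\eta^{-1}(|r^\mu|^2+|r^\nu|^2),
\end{align*}
and in the same way
\[
|F_v-F(\bar\sigma^\mu_t,\bar\sigma^\nu_t)|\le\sum_\bullet\big(\eta|\sigma^\bullet_v|^2+\eta^{-1}|\sigma^\bullet_v-\bar\sigma^\bullet_t|^2\big).
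\]
Using \eqref{eq:incr} and \eqref{eq:freeze} once more,
\begin{equation}\label{eq:quad}
\E^t[\Delta X\cdot\Delta Y]\ge\E\int_t^uF_v\,dv-C(\eta\,\Delta H+\eta^{-1}\Delta J).
\end{equation}

Let $\mathcal R=L+C(\eta H+\eta^{-1}J)$, with the constant from \eqref{eq:quad}. This function is continuous and nondecreasing, does not depend on $t$, and satisfies $\mathcal R(0)=0$ and $\mathcal R(1)\le C\eta$ for large $n$. Adding \eqref{eq:lin} and \eqref{eq:quad},
\begin{equation}\label{eq:lower}
\E^t[X_u\cdot Y_u]\ge\E[X_t\cdot Y_t]+\Delta\Lambda-\Delta\mathcal R\qquad\text{whenever }0\le t<u\le t+\delta\le1 .
\end{equation}

\step{Step 5: a maximum principle in time.}
Let $t$ be a point of $[0,1]$ at which the continuous function
\[
\Psi(u)=\E[X_u\cdot Y_u]-\Lambda(u)+\mathcal R(u)+\eta u
\]
is maximal, and suppose that $t\le1-\delta$. For $u\in(t,t+\delta]$, by \eqref{eq:lower}, the integrand in \eqref{eq:comp} is at most
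\[
\Psi(u)-\Psi(t)-\eta(u-t)\le-\eta(u-t).
\]
For $u>t+\delta$ it is at most $2R^2$. Hence
\[
0\le-\frac{\eta\delta}2\big(W_n(t+\delta/2)-W_n(t+\delta)\big)+2R^2\,W_n(t+\delta).
\]
Since $W_n(t+\delta/2)>0$, this contradicts \eqref{eq:unif} when $n$ is large.

So $t>1-\delta$ for large $n$. From $\Psi(t)\ge\Psi(0)=0$ we get $\E[X_t\cdot Y_t]-\Lambda(t)\ge-C\eta$. By \eqref{eq:incr}, replacing $t$ by $1$ changes the left side by at most $C\sqrt{\omega(\delta)}\le C\eta$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:global}
\liminf_n\big(\E[X_1\cdot Y_1]-\Lambda(1)\big)\ge0 .
\end{equation}

\step{Step 6: identification of the limit.}
Fix $m$, let $t_i=i/m$, and let $\Delta_i$ be the increment over $[t_i,t_{i+1}]$. With $Q_m=\sum_i\Delta_iX\cdot\Delta_iY$, we have
\[
X_1\cdot Y_1=Q_m+\sum_iY_{t_i}\cdot\Delta_iX+\sum_iX_{t_i}\cdot\Delta_iY .
\]
By the martingale property and \eqref{eq:zeta},
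\[
\E[Y_{t_i}\cdot\Delta_i\tilde M^\mu]=\E[(Y_{t_i}-\hat Y_{t_i})\cdot\Delta_i\tilde M^\mu]\to0\qquad\text{as }n\to\infty .
\]
Also, $\sum_iY_{t_i}\cdot\Delta_i\tilde A^\mu$ differs from $\int_0^1Y\cdot d\tilde A^\mu$ by at most $\omega(1/m)|\tilde A^\mu|_1$. The other sum is treated symmetrically. Thus \eqref{eq:global} gives $\liminf_n\E[Q_m-\int_0^1F_v\,dv]\ge-C\omega(1/m)$. The function inside this expectation is continuous on $K^\mu\times K^\nu$, so
\begin{equation}\label{eq:Qm}
\int\Big(\int_0^1F_v\,dv-Q_m\Big)d\tilde\gamma\le C\omega(1/m).
\end{equation}

By Step 2, $M^\mu$ and $M^\nu$ are local martingales in the joint filtration under $\gamma$. Therefore $Q_m\to\tr\langle M^\mu,M^\nu\rangle_1$ in $\gamma$-probability, and by \eqref{eq:dom} also in $\tilde\gamma$-probability.

The sequence $(Q_m)$ is bounded in $L^2(\tilde\gamma)$. Indeed, let $\tau=\inf\{t:V^\mu_t>R\}\wedge1$. On $K^\mu$ we have $\sum_i|\Delta_iX|^2\le2R^2+2\sum_i|\Delta_iM^\mu_{\cdot\wedge\tau}|^2$. The right side is bounded in $L^2(\mu)$, uniformly in $m$, by the Burkholder-Davis-Gundy inequalities. The same holds for $Y$. We may thus let $m\to\infty$ in \eqref{eq:Qm}, and obtain
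\begin{equation}\label{eq:def}
\int\Big(\int_0^1F_v\,dv-\tr\langle M^\mu,M^\nu\rangle_1\Big)d\tilde\gamma\le0 .
\end{equation}

Finally, put $G_v=G(a^\mu_v,a^\nu_v)$. Then $\tr(G_va^\mu_v)=\tr(G_v^{-1}a^\nu_v)=F_v$. So the local martingale
\[
\Theta=\int G^{1/2}\,dM^\mu-\int G^{-1/2}\,dM^\nu
\]
is well defined under $\gamma$, and
\[
\tr\langle\Theta\rangle_1=2\int_0^1F_v\,dv-2\tr\langle M^\mu,M^\nu\rangle_1 .
\]
By \eqref{eq:def}, this nonnegative quantity vanishes $\tilde\gamma$-almost surely. By \eqref{eq:dom}, it vanishes with $\gamma$-probability at least $1-2\theta$. Since $\theta$ is arbitrary, $\Theta=0$ under $\gamma$. Integrating $G^{1/2}$ against $\Theta$ gives \eqref{eq:kr}. \qed

\section{Supporting results for Section~\ref{sec:main}}\label{app:B}

\begin{lemma}\label{lem:lusin}
Suppose that $\gamma_n\rightharpoonup\gamma$ on $\Omega\times\Omega$ and that the marginals converge in total variation. If $f,g$ are Borel maps from $\Omega$ to separable Banach spaces and $\varphi$ is bounded and Lipschitz, then $\int\varphi(f(x),g(y))\,d\gamma_n\to\int\varphi(f(x),g(y))\,d\gamma$.
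\end{lemma}

\begin{proof}
This is clear for continuous $f$ and $g$. In general, approximate $f$ and $g$ by continuous maps, in probability under the limiting marginals. By convergence in total variation, the resulting error is small under $\gamma$ and under $\gamma_n$ for all large $n$.
\end{proof}

\begin{lemma}[Nearly monotone sets are nearly graphs]\label{lem:graph}
For $S\subset\R^d\times\R^d$, let $D_\delta(S)$ be the set of $z$ for which there are $(z,\chi),(z,\chi')\in S$ with $|\chi-\chi'|\ge\delta$. Let $S_n\subset\R^d\times\{|\chi|\le R\}$ be closed sets, and suppose that, for some $\eta_n\to0$,
\[
(z-z')\cdot(\chi-\chi')\ge-\eta_n\qquad\text{for all }(z,\chi),(z',\chi')\in S_n .
\]
Then $\varrho(D_\delta(S_n))\to0$ for every $\delta>0$ and every absolutely continuous probability measure $\varrho$ on $\R^d$.
\end{lemma}

\begin{proof}
Every subsequence of $(S_n)$ has a further subsequence that converges in the sense of Kuratowski to a closed, possibly empty, set $S$. This set is monotone. A monotone set in $\R^d\times\R^d$ contains at most one point above Lebesgue-almost every $z$ \cite[Theorem 2.2]{AA}, so $\varrho(D_\delta(S))=0$. By compactness of the ball, a point that lies in infinitely many of the sets $D_\delta(S_n)$ along this subsequence lies in $D_\delta(S)$. The reverse Fatou lemma completes the proof.
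\end{proof}

\begin{lemma}[Local Gaussian approximation]\label{lem:gauss}
Let $\nu$ satisfy Assumption~\ref{as:law}. Call $t\in(0,1)$ \emph{regular} if, $\nu$-almost surely,
\[
\sup_{u>t}\frac{V^\nu_u-V^\nu_t}{u-t}<\infty\qquad\text{and}\qquad\lim_{u\downarrow t}\frac1{u-t}\int_t^u|\sigma^\nu_v-\sigma^\nu_t|^2dv=0 .
\]
Then almost every $t$ is regular. If $t$ is regular, $s\in(t,1]$ and $(w_n)$ is steep, then $e_n\to0$ and $Z_n-\sigma^\nu_t\xi_n\to0$ in $\nu$-probability.
\end{lemma}

\begin{proof}
We drop the superscript $\nu$. The first claim follows from Lebesgue's differentiation theorems, applied to each path, and Fubini's theorem.

For $0<\delta\le s-t$ we have $\kappa_n\ge(\delta/2)^{1/2}k_n(t+\delta/2)$ and $\int_t^1k_n\,dv\le\sqrt\delta\,\kappa_n+k_n(t+\delta)$. Steepness therefore gives
\begin{equation}\label{eq:kk}
\frac{k_n(t+\delta)}{\kappa_n}\to0\qquad\text{and}\qquad\frac1{\kappa_n}\int(u-t)\,p_n(du)\to0 .
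\end{equation}

Let $\tau=\inf\{u>t:V_u-V_t>L(u-t)\}\wedge1$. Then $\E_\nu|y_{u\wedge\tau}-y_t|^2\le2(L^2+L)(u-t)$ for $u>t$. By \eqref{eq:kk}, $\E_\nu[e_n\mathbf 1_{\tau=1}]\to0$. Since $\nu(\tau=1)\to1$ as $L\to\infty$, we get $e_n\to0$ in probability.

For any weight, integration by parts gives $\int(M_{u\wedge s}-M_t)\,p(du)=\int_t^sk\,dM$. Hence
\begin{equation}\label{eq:split}
Z-\sigma_t\xi=\frac1\kappa\int(A_{u\wedge s}-A_t)\,p(du)+\frac1\kappa\int_t^sk(v)(\sigma_v-\sigma_t)\,dB_v+\frac1\kappa\int_{(s,1]}(y_u-y_s)\,p(du).
\end{equation}
For $w=w_n$, the first and third terms tend to zero almost surely, by regularity and \eqref{eq:kk}. Since $k_n^2$ is nonincreasing, its superlevel sets are intervals starting at $t$. So the quadratic variation of the second term has trace at most
\[
\sup_{t<u\le t+\delta}\frac1{u-t}\int_t^u|\sigma_v-\sigma_t|^2dv+\frac{k_n(t+\delta)^2}{\kappa_n^2}\int_t^s|\sigma_v-\sigma_t|^2dv .
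\]
Letting $n\to\infty$ and then $\delta\to0$, we see that this quadratic variation tends to zero almost surely. Thus the second term tends to zero in probability.
\end{proof}

The next lemma is a standard form of the entropy bound for a Girsanov drift.

\begin{lemma}\label{lem:girs}
Let $\mu$ satisfy Assumption~\ref{as:law}, and let $\tilde\mu\le2\mu$ be a probability measure. There is a predictable process $\vartheta$, with $\E_{\tilde\mu}\int_0^1|\vartheta|^2dv\le2\log2$, such that $\tilde B=B^\mu-\int\vartheta\,dv$ is a Brownian motion under $\tilde\mu$ in the augmented filtration of the coordinate process.
\end{lemma}

\begin{proof}
Let $D$ be the density process, which is a bounded martingale. By the Kunita-Watanabe inequality, $\langle D,B^\mu\rangle$ is absolutely continuous. Put $\vartheta=\mathbf 1_{D_->0}\,D_-^{-1}\,d\langle D,B^\mu\rangle/dv$. Girsanov's theorem for absolutely continuous measures \cite[Theorem III.3.11]{JS} states that $B^\mu-\int D_-^{-1}d\langle D,B^\mu\rangle$ is a $\tilde\mu$-local martingale with the same quadratic variation as $B^\mu$. So $\tilde B$ is a Brownian motion.

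Let $\phi=\vartheta\mathbf 1_{|\vartheta|\le j}$. The variable $\exp(\int\phi\cdot dB^\mu-\frac12\int|\phi|^2dv)$ has mean $1$ under $\mu$, and hence mean at most $2$ under $\tilde\mu$. Its exponent equals $\int\phi\cdot d\tilde B+\frac12\int|\phi|^2dv$. Jensen's inequality gives $\frac12\E_{\tilde\mu}\int|\phi|^2dv\le\log2$. Now let $j\to\infty$.
\end{proof}

\section{Supporting results for Section~\ref{sec:rates}}\label{app:C}

We work in the setting of Theorem~\ref{thm:upper}, with the notation of its proof. In the notation \eqref{eq:local}, the hypothesis on $w$ gives
\begin{equation}\label{eq:half}
k(v+jh)\le2^{-j}k(v)\qquad\text{for }v\ge t\text{ and }j=0,1,2,\dots
\end{equation}

\begin{lemma}[Quantitative triangularity]\label{lem:quant}
For every $t$,
\[
\|X_t-\E[X_t\mid\F^Y_t]\|_1+\|Y_t-\E[Y_t\mid\F^X_t]\|_1\le C\sqrt{h\log(2/h)} .
\]
\end{lemma}

\begin{proof}
We bound the first term. The argument uses only that both laws satisfy Assumption~\ref{as:lip}, so it bounds the second term as well.

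Let $\delta=h(1+\lceil\log_2(1/h)\rceil)$. We may assume that $\delta<1$. Fix $t\le1-\delta$ and put $s=t+\delta$. From \eqref{eq:half} and $\kappa^2\ge\int_t^{t+h}k^2dv\ge h\,k(t+h)^2$, we get
\[
\int_t^1k\,dv\le2\sqrt h\,\kappa,\qquad\int_t^1(v-t)k^2\,dv\le2h\kappa^2,\qquad k(s)\le\sqrt h\,\kappa .
\]
Since $\E|\sigma_v-\sigma_t|^2\le C(v-t)$, the identity \eqref{eq:split} gives $\|Z(Y)-\sigma_t\xi\|_2\le C\sqrt h$.

Let $\xi'$ be any standard Gaussian vector, on an extension of the probability space, that is independent of $\F^Y_s$. Put $\xi''=\frac45\xi+\frac35\xi'$. Then $(Y^t,\xi'')$ has the same law as $(Y^t,\xi)$. So we can sample a path $Y'$ with law $\nu$ such that $Y'=Y$ on $[0,t]$ and $\xi(Y')=\xi''$. Comparing $\gamma$ with the law of $(X,Y')$,
\begin{align*}
0\ge\frac1\kappa\int\E[X_u\cdot(Y'_u-Y_u)]\,p(du)
&\ge\E\big[X_t\cdot(Z(Y')-Z(Y))\big]-\frac C\kappa\int(u-t)\,p(du)\\
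&\ge\E[\sigma_tX_t\cdot(\xi''-\xi)]-C\sqrt h .
\end{align*}
With $P_t=\sigma_tX_t$, this says that $\E[P_t\cdot\xi']\le\frac13\E[P_t\cdot\xi]+C\sqrt h$.

Let $\ell(t)$ be the supremum of $\E[P_t\cdot g]$ over all standard Gaussian vectors $g$, on extensions of the space, that are independent of $\F^Y_t$. Since $\|P_s-P_t\|_2\le C\sqrt\delta$, we have shown that
\[
\ell(t+\delta)\le\tfrac13\ell(t)+C\sqrt\delta .
\]
For $t\le\delta$ we have $\ell(t)\le\sqrt d\,\|P_t\|_2\le C\sqrt\delta$. By induction, $\ell\le C\sqrt\delta$ on $[0,1]$.

Let $m^i$ be a conditional median of $P^i_t$ given $\F^Y_t$. Let $\varsigma$ be the sign of $P^i_t-m^i$, with ties broken at random so that $\varsigma$ is a fair sign independent of $\F^Y_t$. Take an independent standard Gaussian vector $g$, and replace its $i$th coordinate by $\varsigma|g^i|$. The result is admissible in the definition of $\ell(t)$, and it gives $\sqrt{2/\pi}\;\E|P^i_t-m^i|\le\ell(t)$. Hence $X_t$ is within $C\sqrt\delta$ in $L^1$ of the $\F^Y_t$-measurable vector $\sigma_t^{-1}m$. Its distance to $\E[X_t\mid\F^Y_t]$ is at most twice as large.
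\end{proof}

\begin{lemma}[Covariance bound]\label{lem:cov}
With $g(u)=\E[X_u\cdot b_u+\tr\sigma_u]$, we have
\[
\E[X_1\cdot Y_1]\ge\int_0^1g(u)\,du-C\sqrt h .
\]
\end{lemma}

\begin{proof}
Fix $t<1$. Follow $\gamma$ up to time $t$, and then drive both $X$ and $Y$ by one new Brownian motion. By the Markov property this defines a plan in $\Pi(\mu,\nu)$, whose expectation we denote by $\E^t$. It\^o's formula gives $\frac d{du}\E^t[X_u\cdot Y_u]=\E^t[X_u\cdot b_u+\tr\sigma_u]$ for $u>t$. Both this quantity and $g(u)$ are within $C\sqrt{u-t}$ of $g(t)$.

Put $\psi(u)=\E[X_u\cdot Y_u]-\int_0^ug\,dv$. The optimality of $\gamma$, used as in \eqref{eq:comp}, and then \eqref{eq:half} give
\[
\int(\psi(u)-\psi(t))\,p(du)\ge-C\int_t^1(v-t)^{1/2}k(v)\,dv\ge-C_1\sqrt h\int(u-t)\,p(du),
\]
with $C_1>0$ independent of $t$. So the continuous function $\psi(u)+2C_1\sqrt h\,u$ cannot be maximal at any $t<1$. It is therefore maximal at $1$, and comparing with its value at $0$ gives $\psi(1)\ge-2C_1\sqrt h$.
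\end{proof}

\begin{thebibliography}{BPB+24}

\bibitem[AA99]{AA} G.~Alberti and L.~Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.}, 230:259--316, 1999.

\bibitem[AGS08]{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem[BHNZ25]{BHNZ} R.~Baptista, F.~Hoffmann, M.~V.~H. Nguyen, and B.~Zhang. Knothe-Rosenblatt maps via soft-constrained optimal transport. arXiv:2511.04579, 2025.

\bibitem[BKR22]{BKR} J.~Backhoff-Veraguas, S.~K\"allblad, and B.~A. Robinson. Adapted Wasserstein distance between the laws of SDEs. arXiv:2209.03243, 2022.

\bibitem[Bon13]{Bo} N.~Bonnotte. From Knothe's rearrangement to Brenier's optimal transport map. \emph{SIAM J. Math. Anal.}, 45:64--87, 2013.

\bibitem[BPB+24]{BPBMN} R.~Baptista, A.-A. Pooladian, M.~Brennan, Y.~Marzouk, and J.~Niles-Weed. Conditional simulation via entropic optimal transport: toward non-parametric estimation of conditional Brenier maps. arXiv:2411.07154, 2024.

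\bibitem[BPP23]{BPP} M.~Beiglb\"ock, G.~Pammer, and A.~Posch. The Knothe-Rosenblatt distance and its induced topology. arXiv:2312.16515, 2023.

\bibitem[BT19]{BT} J.~Bion-Nadal and D.~Talay. On a Wasserstein-type distance between solutions to stochastic differential equations. \emph{Ann. Appl. Probab.}, 29:1609--1639, 2019.

\bibitem[CGS10]{CGS} G.~Carlier, A.~Galichon, and F.~Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM J. Math. Anal.}, 41:2554--2576, 2010.

\bibitem[CL24]{CL} R.~Cont and F.~R. Lim. Causal transport on path space. arXiv:2412.02948, 2024.

\bibitem[FU04]{FU} D.~Feyel and A.~S. \"Ust\"unel. Monge-Kantorovitch measure transportation and Monge-Amp\`ere equation on Wiener space. \emph{Probab. Theory Related Fields}, 128:347--385, 2004.

\bibitem[GW24]{GW} M.~Gunasingam and T.-K.~L. Wong. Adapted optimal transport between Gaussian processes in discrete time. arXiv:2404.06625, 2024.

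\bibitem[HHT23]{HHT} B.~Hosseini, A.~W. Hsu, and A.~Taghvaei. Conditional optimal transport on function spaces. arXiv:2311.05672, 2023.

\bibitem[HR24]{HR} M.~Hitz and B.~A. Robinson. Bicausal optimal transport for SDEs with irregular coefficients. arXiv:2403.09941, 2024.

\bibitem[JS03]{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem[Kno57]{Kn} H.~Knothe. Contributions to the theory of convex bodies. \emph{Michigan Math. J.}, 4:39--52, 1957.

\bibitem[Las18]{La} R.~Lassalle. Causal transport plans and their Monge-Kantorovich problems. \emph{Stoch. Anal. Appl.}, 36:452--484, 2018.

\bibitem[OP82]{OP} I.~Olkin and F.~Pukelsheim. The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.}, 48:257--263, 1982.

\bibitem[Pro04]{Pr} P.~E. Protter. \emph{Stochastic Integration and Differential Equations}. Springer, second edition, 2004.

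\bibitem[Ros52]{Ro} M.~Rosenblatt. Remarks on a multivariate transformation. \emph{Ann. Math. Statist.}, 23:470--472, 1952.

\bibitem[Tsi75]{Ts} B.~S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.}, 20:416--418, 1975.

\bibitem[Vil09]{Vi} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
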